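# On the error probability of stochastic approximation Monte Carlo integration

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic approximation Monte Carlo (SAMC) estimates an integral by giving each sample the weight that was current when it was drawn. We ask how fast the probability of a given error vanishes with the run length $n$. We work on a finite sample space, with untruncated weights and a proposal that can stay put. For $m$ equally weighted subregions and the usual gain $t_0/\max(t_0,t)$ with $t_0>m$, the probability is a stretched exponential, with exponent of order $n^{1/(1+t_0-t_0/m)}$. We find the exact constant and the crossover to Gaussian behaviour at small errors. No gain sequence satisfying the standard conditions gives the exponential decay enjoyed by the Metropolis–Hastings algorithm. Normalizing the weights and using a gain of order $t^{-\alpha}$, $0<\alpha<1$, restores exponential decay, but neither change does so alone.

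## 1. Introduction

The SAMC algorithm (Liang et al., 2007), which builds on that of Wang and Landau (2001), is meant for targets $f\propto\psi$ on which the Metropolis–Hastings (MH) algorithm mixes slowly. The sample space $\mathcal X$ is cut into subregions $E_1,\dots,E_m$. A vector $\theta_t$ of log-weights is adapted, with gains $\gamma_t$, until $E_i$ is visited with a prescribed frequency $\pi_i$. Let $J(x)$ be the index of the subregion containing $x$. Liang (2009) proposed to keep the samples drawn during adaptation and to estimate $E_fh$ by

$$\hat h_n=\frac{\sum_{t=1}^n w_t\,h(x_t)}{\sum_{t=1}^n w_t},\qquad w_t=e^{\theta_{tJ(x_t)}}.\tag{1}$$

He argued that $\hat h_n$ is consistent. He also observed that the weights were stable in an example, and attributed this to the fact that the update preserves $\sum_i\theta_{ti}$.

We ask what the reuse of these samples costs in reliability. On a finite space, an error larger than $\epsilon$ is exponentially unlikely in $n$ for MH, and also for importance sampling with the exact weights (Dembo and Zeitouni, 1998, Section 3.1). Is the same true of (1)?

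It is not. The gains are large at the start, so one early sojourn in a subregion can outweigh the rest of the run. Put $\underline\pi=\min_i\pi_i$, and consider the gains

$$\gamma_t=\frac{t_0}{\max(t_0,t^\alpha)},\qquad t_0>1,\quad 0<\alpha\le1,\tag{2}$$

where $\alpha=1$ is Liang's choice. We assume that $\mathcal X$ is finite, that the proposal can stay put, and that the weights are not truncated. For $0<\epsilon<\max h-E_fh$ we prove the following.

(i) Let $\alpha=1$, $t_0\underline\pi>1$ and $a=t_0(1-\underline\pi)$. Suppose $h>E_fh+\epsilon$ somewhere on a subregion with $\pi_i=\underline\pi$, which is automatic for uniform $\pi$. Then
$$-\log\mathbb P(\hat h_n-E_fh>\epsilon)\sim I(\epsilon)\,(n\epsilon)^{1/(1+a)}$$
with an explicit $I(\epsilon)$. Theorem 2.1 also treats errors $\epsilon_n\gg\sqrt{\log n/n}$ that tend to zero, and locates the end of the Gaussian range at $n^{-a/(1+2a)}$.

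(ii) For every gain sequence satisfying the standard condition $(A_1)$, the decay is slower than exponential. For (2) with $\alpha<1$, the exponent is only of order $(\log n)^{1/(1-\alpha)}$ (Theorem 2.2).

(iii) Let $\tilde h_n$ be the estimator (1) computed with the normalized weights
$$\tilde w_t=w_t\Big/\sum_{j=1}^m e^{\theta_{tj}}.\tag{3}$$
It satisfies a Hoeffding inequality when $\alpha<1$, but not when $\alpha=1$ (Theorem 2.3).

Earlier limit theory includes central limit theorems for the weights (Liang, 2010; Fort et al., 2015) and laws of large numbers under the normalization (3) (Fort et al., 2015). The closest large deviation result is that of Hult et al. (2025). It covers the Wang–Landau weights, restarted from a given point at a late iteration and followed over a finite window, so it does not see the early iterations that decide (i) and (ii). Budhiraja et al. (2023) obtain speed $n$ for chains whose kernel is a function of the empirical measure. We know of no earlier large deviation result for (1).

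Several ideas below have precedents. Fort et al. (2014) use the growth of a weight during a sojourn to compute exit times. Heavy-tailed weights occur in the original dynamic weighting algorithm (Liu et al., 2001). Tails heavier than Gaussian are known for stochastic approximation iterates (Woodroofe, 1972; Agrawal et al., 2026). In (i), however, the iterate recovers long before time $n$, and only the estimator retains the excursion. The crossover has the form found by Nagaev (1969) for sums of Weibull-like variables. Our use of Poisson's equation follows Benveniste et al. (1990); see Benaïm and Bréhier (2019) for weighted averages of adaptively biased diffusions.

## 2. Error probabilities of the dynamically weighted estimator

### 2.1. The SAMC algorithm and notation

Condition $(A_2)$ of the Appendix is assumed throughout. Let $P_\theta$ be the MH kernel with proposal $q$ and target $f_\theta(x)\propto\psi(x)e^{-\theta_{J(x)}}$. The gains are positive, non-increasing and tend to zero. Starting from a fixed $x_0$ and $\theta_0=0$, iteration $t\ge1$ has two steps.

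(i) (Sampling) Draw $x_t$ from $P_{\theta_{t-1}}(x_{t-1},\cdot)$.

(ii) (Updating) Set $\theta_{ti}=\theta_{t-1,i}+\gamma_t(\mathbf 1\{x_t\in E_i\}-\pi_i)$ for each $i$.

With $\Gamma_t=\gamma_1+\dots+\gamma_t$, this gives

$$\theta_{ti}=(1-\pi_i)\Gamma_t-\sum_{k\le t}\gamma_k\mathbf 1\{x_k\notin E_i\},\qquad \sum_i\theta_{ti}=0.\tag{4}$$

Liang (2009) confines $\theta_t$ to $[-10^{100},10^{100}]^m$ and regards this as no constraint in practice. We impose none. By (4), the two algorithms agree as long as $\Gamma_n<10^{100}$.

Let $\theta^*$ be the vector with sum zero for which $f_*=f_{\theta^*}$ gives mass $\pi_i$ to each $E_i$. Write $f_*(\phi)=\sum_xf_*(x)\phi(x)$, and put
$$w_*(x)=e^{\theta^*_{J(x)}},\qquad \bar w=f_*(w_*),\qquad \bar h=h-E_fh.$$
Then $f_*(w_*\phi)=\bar w\,E_f\phi$. Norms are maximum norms unless stated otherwise. The letters $C,c$ denote positive constants independent of $n$, and integer parts are omitted.

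Define

$$V(\theta)=\log\sum_ie^{\theta_i-\theta_i^*},\qquad p_i(\theta)=e^{\theta_i-\theta_i^*-V(\theta)},\qquad \rho(\theta)=\Big(\sum_i\frac{\pi_i}{p_i(\theta)}\Big)^{-1}.\tag{5}$$

On the hyperplane $\sum_i\theta_i=0$, the function $V$ has compact level sets and attains its minimum $\log m$ only at $\theta^*$. Also $\rho\le e^{-V}/\underline\pi$ there, because $\theta_i\le\theta_i^*$ for some $i$. With $V_t=V(\theta_t)$, $\rho_t=\rho(\theta_t)$ and $\hat p_t=p_{J(x_t)}(\theta_t)$, we have

$$w_t=e^{V_t}\hat p_t\,w_*(x_t),\qquad \rho_t\le e^{-V_t}/\underline\pi,\qquad V_t\le(1-\underline\pi)\Gamma_t+C.\tag{6}$$

### 2.2. Weighted sums far from convergence

The kernels $P_\theta$ need not mix uniformly in $\theta$. Nevertheless, Poisson's equation for a weighted function has a uniformly bounded solution.

**Lemma 2.1.** *For each $\phi$ with $\|\phi\|\le1$ there are functions $u_\theta$, $\theta\in\mathbb R^m$, such that*
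$$u_\theta(x)-P_\theta u_\theta(x)=p_{J(x)}(\theta)\phi(x)-\rho(\theta)f_*(\phi),\tag{7}$$
*and $\|u_\theta\|\le C$, $\|u_\theta-u_{\theta'}\|\le C\|\theta-\theta'\|$ for all $\theta,\theta'$.*

**Proof.** The measure $\nu_\theta(x)=f_*(x)/p_{J(x)}(\theta)$ equals $f_\theta(x)/\rho(\theta)$. For $x\ne y$ put
$$c_\theta(x,y)=\nu_\theta(x)P_\theta(x,y)=\min\{\nu_\theta(x)q(x,y),\ \nu_\theta(y)q(y,x)\},$$
and let $\mathcal E_\theta(u,v)=\frac12\sum_{x\ne y}c_\theta(x,y)(u(x)-u(y))(v(x)-v(y))$. Since $\nu_\theta\ge f_*$, the $c_\theta(x,y)$ are bounded below, uniformly in $\theta$, on the edges of a connected graph. Hence $\|v\|^2\le C\mathcal E_\theta(v,v)$ whenever $v(x_0)=0$.

Equation (7) says that $\mathcal E_\theta(u_\theta,v)=\sum_xr_\theta(x)v(x)$ for all $v$, where $r_\theta=f_*\phi-f_*(\phi)f_\theta$. As $r_\theta$ has sum zero, there is a unique solution with $u_\theta(x_0)=0$. It satisfies $\mathcal E_\theta(u_\theta,u_\theta)\le2\|u_\theta\|$, so both sides of this inequality are bounded.

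If $\|\theta-\theta'\|=\delta\le1$, the ratios $c_{\theta'}/c_\theta$ and $f_{\theta'}/f_\theta$ lie in $[e^{-2\delta},e^{2\delta}]$. For $v=u_\theta-u_{\theta'}$, the Cauchy–Schwarz inequality then gives
$$\mathcal E_\theta(v,v)=\sum_x(r_\theta-r_{\theta'})(x)v(x)+(\mathcal E_{\theta'}-\mathcal E_\theta)(u_{\theta'},v)\le C\delta\,\mathcal E_\theta(v,v)^{1/2}.$$
Thus $\|v\|\le C\delta$. □

For any family of functions $U_\theta$, the variables $\Delta_t=U_{\theta_t}(x_{t+1})-P_{\theta_t}U_{\theta_t}(x_t)$ are martingale differences, and

$$\Big|\sum_{t=k+1}^l\big[(U_{\theta_t}-P_{\theta_t}U_{\theta_t})(x_t)-\Delta_t\big]\Big|\le\|U_{\theta_{k+1}}\|+\|U_{\theta_l}\|+\sum_{t=k+2}^l\|U_{\theta_t}-U_{\theta_{t-1}}\|.\tag{8}$$

Put $\xi_t(\phi)=\hat p_t\phi(x_t)-\rho_tf_*(\phi)$.

**Lemma 2.2.** *Let $0\le k_0<n$ and $y\ge1$. There is an event $G(k_0,y)$ whose conditional probability, given any history up to time $k_0$, is at least $1-Cn^2e^{-y}$, and on which, for all $\phi$ and all $k_0\le k\le l\le n$,*
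$$\Big|\sum_{t=k+1}^l\xi_t(\phi)\Big|\le C\|\phi\|\Big(1+\Gamma_l-\Gamma_k+\sqrt{(l-k)y}\Big),\tag{9}$$
$$V_l\le\max\{R,\ V_k-d(\Gamma_l-\Gamma_k)\}+C_{R,d}\,y\gamma_{k+1}.\tag{10}$$
*In (10) one may take any $d\in(0,\underline\pi)$ with a suitable $R$, or any $R>\log m$ with a suitable $d>0$.*

**Proof.** Apply (8) to $u_\theta$, with $\phi$ the indicator of a state. Azuma's inequality and a union bound over $k$, $l$ and the states give (9) on an event of the stated probability.

Since $V$ is convex with gradient $p$,
$$V_t-V_{t-1}\le\gamma_t\Big(\hat p_t-\sum_i\pi_ip_i(\theta_t)\Big)=\gamma_t\big(\xi_t(1)-D(\theta_t)\big),\tag{11}$$
where $D=\sum_i\pi_ip_i-\rho$. This is an arithmetic mean minus a harmonic mean, so on the hyperplane $D>0$ except at $\theta^*$. Moreover $D\ge\underline\pi-e^{-V}/\underline\pi$. For either choice of $(R,d)$ there is therefore an $\eta>0$ such that $D\ge d+\eta$ whenever $V>R$.

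Because $\gamma_t\to0$, (9) implies $\sum_{t=k+1}^l(\xi_t(1)-\eta)\le C_\eta y$ for all $k,l$. Abel's inequality and (11) now give
$$V_l\le V_k+C_\eta y\gamma_{k+1}-\sum_{t=k+1}^l\gamma_t(D(\theta_t)-\eta).$$
If $V_t>R$ throughout $(k,l]$, this proves (10). Otherwise, apply it from the last time in $(k,l]$ at which $V_t\le R$. □

We record one consequence. Suppose that $k_0\le k=o(n)$, that $y=o(n)$, and that $\max_{k\le t\le n}V_t\to\log m$ uniformly on $G(k_0,y)$. Then $\hat p_t$ and $\rho_t$ tend to $1/m$ on this time range, and (9) gives, uniformly on $G(k_0,y)$,

$$\frac1n\sum_{k<t\le n}\phi(x_t)\to f_*(\phi),\qquad \frac1n\sum_{k<t\le n}w_t\phi(x_t)\to\bar w\,E_f\phi.\tag{12}$$

### 2.3. Exact asymptotics for the usual gain

In this subsection the gain is (2) with $\alpha=1$ and $t_0\underline\pi>1$. Then $t_0>2$ and $a=t_0(1-\underline\pi)>1$. Fix $\epsilon\ge0$ and put $g=\bar h-\epsilon$. Let $\mathcal I$ be the set of $i$ such that $\pi_i=\underline\pi$ and $\max_{E_i}g>0$. We assume that $\mathcal I$ is not empty.

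For $i\in\mathcal I$, let $d_i$ be the first $t\ge1$ with $\mathbb P(x_t\in E_i)>0$. By (4), every path satisfies
$$e^{\theta_{ti}}\le(1+o(1))B_it^a,\qquad B_i=\lim_{t\to\infty}t^{-a}e^{(1-\underline\pi)\Gamma_t-\Gamma_{d_i-1}}\in(0,\infty).\tag{13}$$

For $x,y\in E_i$, let $Q_i(x,y)$ be the probability that an MH step from $x$ proposes a point of $E_i$ and ends at $y$. This matrix does not depend on $\theta$, and it is reversible with respect to $\psi$. We have $P_\theta\ge Q_i$ on $E_i\times E_i$, with equality once all proposals out of $E_i$ are accepted.

Let $\Lambda_i(\beta)$ be the logarithm of the spectral radius of $(Q_i(x,y)e^{\beta g(y)})$. This function is convex. It is negative at $0$ because $q$ is irreducible, and it tends to infinity with $\beta$ because $q(x,x)>0$. So it has a unique positive root $\beta_i$. Define $K_i=-\int_0^1\Lambda_i(\beta_ir^a)\,dr>0$ and

$$I(\epsilon)=\min_{i\in\mathcal I}\ (1+a)\Big(\frac{K_i}{a}\Big)^{a/(1+a)}\Big(\frac{\beta_i\bar w}{B_i}\Big)^{1/(1+a)}.\tag{14}$$

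By calculus, for $z>0$,
$$I(\epsilon)\,z^{1/(1+a)}=\min_{i\in\mathcal I}\ \min_{T>0}\Big\{\frac{\beta_i\bar wz}{B_iT^a}+K_iT\Big\}.\tag{15}$$

The first proposition describes the early part of the run.

**Proposition 2.1.** *For $z>0$ and all sufficiently large $M$,*
$$\lim_{s\to\infty}\frac1s\log\mathbb P\Big(\sum_{t\le Ms}w_tg(x_t)\ge z\bar ws^{1+a}\Big)=-I(\epsilon)\,z^{1/(1+a)}.$$
*The upper bound holds for every $M$.*

**Proof.** *Upper bound.* Fix a small $\eta>0$ and put $k=\eta s$. Below, $C'$ and $O(1)$ may depend on $\eta,M,z$, while $C$ may not. By (6), the event in question implies
$$S:=\sum_{k<t\le Ms}w_tg(x_t)\ge z'\bar ws^{1+a},\qquad z'=z-C\eta^{1+a}>0.$$

On the window $[k,Ms]$, each coordinate of $\theta_t$ varies by $O(1)$. Hence $\theta_{ki}\ge a\log s-C'$ for some $i$. For large $s$, (4) then forces $\pi_i=\underline\pi$ and $\sum_{t\le k}\gamma_t\mathbf 1\{x_t\notin E_i\}\le C'$. Throughout the window,
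$$\theta_{ti}=a\log s+O(1),\qquad \theta_{tj}\le-t_0\underline\pi\log s+O(1)\quad(j\ne i).\tag{16}$$

Condition on such a history up to time $k$. By (16), transitions within $E_i$ follow $Q_i$, an entry into $E_i$ has probability at most $C's^{-t_0}$, and the samples outside $E_i$ contribute $o(1)$ to $S$. In particular we may assume $i\in\mathcal I$.

Fix the nonempty set $\mathcal S\subset(k,Ms]$ of times spent in $E_i$. It determines
$$v_t=\frac1s\big(e^{\theta_{ti}}/B_i\big)^{1/a},\qquad T=\max_{t\in\mathcal S}v_t,$$
and $1/C'\le T\le C'$. Put $\tau=\beta_i/(B_i(Ts)^a)$. For $t\in\mathcal S$, the number $b_t=\tau w_t=\beta_i(v_t/T)^a$ lies in $[0,\beta_i]$.

The operator $e^{b_tg/2}Q_ie^{b_tg/2}$ is self-adjoint on $\ell^2(\psi)$, with norm $e^{\Lambda_i(b_t)}$. On an interval of $\mathcal S$, the product of the matrices $Q_ie^{b_tg}$ is a product of these operators and of diagonal factors $e^{(b_t-b_{t+1})g/2}$, apart from two bounded end factors. As $b_t$ increases along the interval, the norms of the diagonal factors have a bounded product.

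Suppose $\mathcal S$ consists of $j$ maximal intervals. All but possibly the first begin with an entry into $E_i$. By Markov's inequality for $e^{\tau S}$, the probability of observing $\mathcal S$ together with $S\ge z'\bar ws^{1+a}$ is at most
$$C^j(C's^{-t_0})^{j-1}\exp\Big\{-s\frac{\beta_i\bar wz'}{B_iT^a}-\sum_{t\in\mathcal S}F(v_t)+o(1)\Big\},\tag{17}$$
where $F(v)=-\Lambda_i(\beta_i(v/T)^a)\ge0$ on $[0,T]$.

The sequence $v_t$ decreases at times outside $\mathcal S$. For $t\in\mathcal S$ we have $v_t=v_{t-1}e^{1/t}$, so (13) gives $v_t-v_{t-1}\le v_t/t\le(1+o(1))/s$. Also $v_k\le2\eta$. The intervals $[v_{t-1},v_t]$, $t\in\mathcal S$, cover $(v_k,T]$. By uniform continuity of $F$,
$$\frac1s\sum_{t\in\mathcal S}F(v_t)\ge\int_0^TF(v)\,dv-C\eta-o(1)=K_iT-C\eta-o(1),$$
uniformly in $\mathcal S$.

By (15), the exponent in (17) is thus at most $-s\{I(\epsilon)z'^{1/(1+a)}-C\eta-o(1)\}$. There are at most $(Ms+1)^{2j}$ sets with $j$ intervals. Since $t_0>2$, the prefactors in (17) sum to $O(s^2)$. Letting $\eta\to0$ proves the upper bound.

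*Lower bound.* Let $(i,T)$ attain the minimum in (15), so that $T^{1+a}=a\beta_i\bar wz/(B_iK_i)$, and let $M>T$.

For each $\beta$, choose a communicating class of $Q_i$ that attains $\Lambda_i(\beta)$. The derivative at $\beta$ of the log spectral radius of this class is a subgradient of $\Lambda_i$; call it $\Lambda_i'(\beta)$. Tilt $Q_i$ on the class by $e^{\beta g}$ and its Perron eigenvector. The resulting Markov chain has stationary mean $\Lambda_i'(\beta)$ for $g$. Its law of large numbers shows that, from any state of the class, the $Q_i$-paths of length $l$ on which $g$ has average within $\eta$ of $\Lambda_i'(\beta)$ have total mass at least
$$\exp\{-l(\beta\Lambda_i'(\beta)-\Lambda_i(\beta)+C\eta+o(1))\}.\tag{18}$$

Cut $[0,Ts]$ into $N$ equal pieces. On the first piece, enter $E_i$ at time $d_i$ and stay put; this has probability at least $e^{-Cs/N}$. On piece $j\ge2$, move to the class chosen for $\beta=\beta_i(j/N)^a$ and follow the paths in (18), with $\eta=1/N$.

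Each connecting move takes at most $|\mathcal X|$ steps and has probability at least $s^{-C}$. Together these moves change $\theta_{ti}$ by $o(1)$, so the bound (13) is asymptotically attained. At time $Ts$, leave $E_i$ and stay outside until time $Ms$. Since (16) holds there, this last part has probability $e^{-o(s)}$ and contributes $O(s^a)$ to the sum.

Integration by parts and $\Lambda_i(\beta_i)=0$ give $\int_0^1\beta_ir^a\Lambda_i'(\beta_ir^a)\,dr=K_i/a$. Up to relative errors that vanish as $s\to\infty$ and then $N\to\infty$, the weighted sum along these paths is therefore
$$B_i(Ts)^{1+a}\int_0^1r^a\Lambda_i'(\beta_ir^a)\,dr=z\bar ws^{1+a}.$$
To the same accuracy, their log-probability is at least
$$-Ts\,(K_i/a+K_i)=-s\,I(\epsilon)z^{1/(1+a)}.$$
Applying this with a slightly larger $z$ completes the proof. □

We turn to the rest of the run. Let $\sigma^2$ be the asymptotic variance of $w_*\bar h/\bar w$ along the chain $P_{\theta^*}$. This is the variance of importance sampling with the exact weights. It is positive, since $h$ is not constant and $P_{\theta^*}$ has a positive diagonal. Consider positive errors $\epsilon_n$ with
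$$\epsilon_n\to\epsilon,\qquad n\epsilon_n^2/\log n\to\infty,\tag{19}$$
and set $s=\min\{n\epsilon_n^2,(n\epsilon_n)^{1/(1+a)}\}$. Then $\log n\ll s\le Cn^{1/(1+a)}$.

**Proposition 2.2.** *There are random variables $Y_n$ with the following properties.*

(a) *For each fixed $M\ge1$, conditionally on any sequence of histories up to time $Ms$, they satisfy the large deviation principle with speed $s$ and rate function $y^2/(2\sigma^2)$.*

(b) *For all $L,\eta>0$ and all sufficiently large $M$, with probability at least $1-e^{-(L-o(1))s}$,*
$$\Big|\sum_{Ms<t\le n}w_t(\bar h(x_t)-\epsilon_n)-\bar w\big(\sqrt{ns}\,Y_n-n\epsilon_n\big)\Big|\le\eta n\epsilon_n.$$

**Proof.** Fix $b\in(1,t_0\underline\pi)$. On $G(Ms,Ls)$, (6) and (10) with $d=b/t_0$ give
$$e^{V_t}\le C_L\big(1+(Ms)^{a+b}t^{-b}\big),\qquad Ms\le t\le n.\tag{20}$$
Since $b>1$, we can choose $\delta>0$ with $(a+b)/(1+a)\le b(1-2\delta)$. Then $s=o(n^{1-2\delta})$, and $V_t$ is bounded at $t=n^{1-2\delta}$. Apply (10) from that time, with $R$ arbitrarily close to $\log m$. It shows that $\max_{k_n\le t\le n}V_t\to\log m$ for $k_n=n^{1-\delta}$. Hence (12) holds with $k=k_n$.

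Take $u_\theta$ from Lemma 2.1 for $\phi=w_*\bar h$, using linearity, and put $U_\theta=e^{V(\theta)}u_\theta$. As $f_*(\phi)=0$, we have $w_t\bar h(x_t)=(U_{\theta_t}-P_{\theta_t}U_{\theta_t})(x_t)$. With $\Delta_t$ as in (8), define
$$Z=\sum_{k_n<t\le n}\Delta_t\mathbf 1\{V_t\le\log m+1\},\qquad Y_n=\frac{Z}{\bar w\sqrt{ns}}.$$

(a) We use the usual argument for martingales with bounded jumps (cf. Dembo, 1996). The conditional variance of $\Delta_t$ is a function of $(\theta_t,x_t)$, continuous in $\theta_t$, whose $f_*$-mean at $\theta^*$ is $\bar w^2\sigma^2$. By (12), the predictable variation satisfies $\langle Z\rangle/n\to\bar w^2\sigma^2$ uniformly on $G(Ms,Ls)$, for every $L$. On all paths, $\langle Z\rangle\le Cn$.

Let $\tau=\beta\sqrt{s/n}$ with $\beta$ real. Let $\Psi$ be the sum of the conditional log moment generating functions, at $\tau$, of the increments of $Z$. Then $0\le\Psi=\tau^2\langle Z\rangle/2+o(s)$. Given the history up to time $Ms$, the variable $e^{\tau Z-\Psi}$ has mean one and second moment at most $e^{C\beta^2s}$. By Cauchy–Schwarz, the complement of $G(Ms,Ls)$ contributes negligibly for large $L$. So the conditional mean of $e^{\tau Z}$ is $\exp\{s\beta^2\bar w^2\sigma^2/2+o(s)\}$, uniformly in the history. The Gärtner–Ellis theorem gives (a).

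(b) Work on $G(s,Ls)$. By (20) with $M=1$, we have $e^{V_t}\le A_t:=C_L(1+s^{a+b}t^{-b})$ for $s\le t\le n$. Therefore
$$\sum_{Ms<t\le k_n}w_t\le C_L(M^{1-b}+o(1))\,n,$$
while $\sum_{k_n<t\le n}w_t=(\bar w+o(1))n$ by (12). The right side of (8), for the range $(Ms,n]$, is at most $C_L(s^a+\log n)=o(n\epsilon_n)$.

It remains to bound $\sum_{Ms<t\le k_n}\Delta_t$. On our event this equals $\sum_{Ms<t\le k_n}\Delta_t\mathbf 1\{e^{V_t}\le A_t\}$, a martingale with increments at most $CA_t$. Since $(n\epsilon_n)^2\ge\max(ns,s^{2+2a})$,
$$\sum_{Ms<t\le k_n}A_t^2\le C_L(M^{1-2b}+o(1))\,(n\epsilon_n)^2/s.$$
By Azuma's inequality, for large $M$ the martingale exceeds $\eta n\epsilon_n/2$ in absolute value with probability at most $e^{-Ls}$. □

**Theorem 2.1.** *Assume $(A_2)$, and let the gain be (2) with $\alpha=1$ and $t_0\underline\pi>1$. Let $\epsilon\ge0$, and suppose that $h>E_fh+\epsilon$ at some point of a subregion with $\pi_i=\underline\pi$. For every positive sequence satisfying (19),*
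$$-\log\mathbb P(\hat h_n-E_fh>\epsilon_n)\sim\min_{0\le r\le1}\Big\{\frac{(1-r)^2n\epsilon_n^2}{2\sigma^2}+I(\epsilon)\,(rn\epsilon_n)^{1/(1+a)}\Big\}.\tag{21}$$
*The right side is asymptotic to $n\epsilon_n^2/(2\sigma^2)$ if $\epsilon_n\ll n^{-a/(1+2a)}$. It is asymptotic to $I(\epsilon)(n\epsilon_n)^{1/(1+a)}$ if $\epsilon_n\gg n^{-a/(1+2a)}$, and in particular for a fixed error.*

**Proof.** Put $\lambda_n=n\epsilon_n^2/s$ and $\mu_n=(n\epsilon_n)^{1/(1+a)}/s$. It suffices to treat subsequences along which they converge to limits $\lambda,\mu\in[1,\infty]$. At least one limit equals $1$. The right side of (21), divided by $s$, tends to
$$\Phi=\min_{0\le r\le1}\Big\{\frac{\lambda(1-r)^2}{2\sigma^2}+I(\epsilon)\mu r^{1/(1+a)}\Big\}\in(0,\infty),$$
with the convention $\infty\cdot0=0$. The cases $\mu=\infty$ and $\lambda=\infty$ give the two special forms in the statement.

Fix a small $\eta$, then $L>\Phi+1$, and then a large $M$. Let
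$$X_n=\frac1{\bar ws^{1+a}}\sum_{t\le Ms}w_t(\bar h(x_t)-\epsilon_n).$$
By (6), $X_n$ is bounded, and replacing $\epsilon_n$ by $\epsilon$ changes it by $o(1)$. So Proposition 2.1 applies to it.

The error event is $\{\sum_{t\le n}w_t(\bar h(x_t)-\epsilon_n)>0\}$. By Proposition 2.2(b), up to a set of probability $e^{-(L-o(1))s}$ it lies between the two events
$$\mu_n^{-1-a}X_n+\lambda_n^{-1/2}Y_n>1\pm\eta.$$
If $\mu=\infty$, the first term is $o(1)$, and Proposition 2.2(a) gives their exponential rates. If $\lambda=\infty$, the second term exceeds $\eta$ in absolute value with probability at most $e^{-Ls}$, and Proposition 2.1 gives the rates.

If both limits are finite, condition on the history up to time $Ms$ and use both propositions. For a lower bound, require the two terms to exceed $r+\eta$ and $1-r$, where $r$ attains $\Phi$. For an upper bound, cut the range of $X_n$ into finitely many short intervals.

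In every case the resulting rates tend to $\Phi$ as $\eta\to0$. □

Discarding the first $o(s)$ samples changes $X_n$ by $o(1)$. Thus a burn-in of fixed length leaves (21) unchanged.

### 2.4. Other gains and normalized weights

Now fix $0<\epsilon<\max\bar h$, put $g=\bar h-\epsilon$, and choose a state $x^\circ\in E_i$ with $g(x^\circ)>0$. Let $H_s$ be the event that the sampler follows a fixed path to $x^\circ$ and stays there until time $s$. Then $\mathbb P(H_s)\ge e^{-Cs}$. On $H_s$, by (4),
$$w_t\asymp e^{(1-\pi_i)\Gamma_t}\quad(t\le s),\qquad e^{V_s}\asymp W:=e^{(1-\pi_i)\Gamma_s}.\tag{22}$$

**Theorem 2.2.** *Assume $(A_2)$, and let $0<\epsilon<\max\bar h$.*

(i) *For every gain sequence satisfying $(A_1)$, we have $n^{-1}\log\mathbb P(\hat h_n-E_fh>\epsilon)\to0$.*

(ii) *For the gain (2) with $\alpha<1$, we have $-\log\mathbb P(\hat h_n-E_fh>\epsilon)\asymp(\log n)^{1/(1-\alpha)}$.*

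**Proof.** (i) Monotonicity and $(A_1)$ give $\gamma_t\le Ct^{-\kappa}$, where $\kappa=1/\zeta\in(1/2,1)$. Take $s=\eta n$. On $H_s$, the last $s^\kappa$ weights are all of order $W$. So $A=\sum_{t\le s}w_tg(x_t)$ is at least $cs^\kappa W$. Also $A/n\to\infty$, because $\Gamma_{s/2}\to\infty$.

Given $H_s$, the event $G(s,3\log n)$ has probability tending to one. On it, (10) gives $e^{V_t}\le C(1+We^{-d(\Gamma_t-\Gamma_s)})$. Hence the total variation of $e^{V_t}$ on $[s,n]$ is at most
$$C\sum_{s<t\le n}\gamma_te^{V_t}\le C(W+\Gamma_n).$$
By (9), the partial sums of $\xi_t(1)$ are $O(\sqrt{n\log n})$. Using (6) and summation by parts,
$$\sum_{s<t\le n}w_t\le C\sum_{s<t\le n}e^{V_t}(\rho_t+\xi_t(1))\le Cn+C(W+\Gamma_n)\sqrt{n\log n}=o(A).$$
The error event therefore occurs, and its probability is at least $\frac12e^{-C\eta n}$. Let $\eta\to0$.

(ii) Put $\ell=(\log n)^{1/(1-\alpha)}$, and note that $\Gamma_t\sim t_0t^{1-\alpha}/(1-\alpha)$.

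For the upper bound on the probability, take $y=c\ell$ with $c$ small, and work on $G(0,y)$. By (6), and by (10) with $k=y$, we have $V_t\le Cy^{1-\alpha}\le\frac14\log n$ for all $t\le n$. So the first $\sqrt n$ samples have total weight $o(n)$. Next, (10) with $k=n^{1/4}$ gives $\max_{\sqrt n\le t\le n}V_t\to\log m$. By (12), $\hat h_n\to E_fh$ uniformly on $G(0,y)$. The error probability is thus at most $Cn^2e^{-c\ell}$, and $\ell\gg\log n$.

For the lower bound, take $s=C_1\ell$ and $s'=(1+\eta)s$, where $(1+\eta)^{1-\alpha}-1<(1-\pi_i)/2$. After $H_s$, leave $E_i$ along a shortest path and stay at the state reached until time $s'$. This history has probability at least $e^{-C\ell}$.

Along it, $e^{\theta_{tj}}\le CW^{1/2}$ for $j\ne i$ and $t\le s'$. Consequently
$$\sum_{t\le s'}w_tg(x_t)\ge cs^\alpha W-CW-CsW^{1/2}\ge W.$$
If $C_1$ is large, we also have
$$e^{V_{s'}}\le C\big(We^{-\pi_i(\Gamma_{s'}-\Gamma_s)}+W^{1/2}\big)\le Wn^{-3}.$$
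On $G(s',3\log n)$, (10) then gives $e^{V_t}\le Wn^{-2}$ for $s'<t\le n$, since $\gamma_{s'}\to0$. The remaining samples have total weight $o(W)$, so the error event occurs. □

The normalization (3) changes the weights in the estimator, but not the sampler.

**Theorem 2.3.** *Assume $(A_2)$, and let the gain be (2).*

(i) *If $\alpha<1$, there are $c,C>0$ such that, for all $n\ge1$ and $\epsilon>0$,*
$$\mathbb P\big(|\tilde h_n-E_fh|>\epsilon+Cn^{-\alpha}\big)\le2e^{-cn\epsilon^2}.$$

(ii) *If $\alpha=1$ and $0<\epsilon<\max\bar h$, there are $\kappa<1$ and $C>0$ such that $\mathbb P(\tilde h_n-E_fh>\epsilon)\ge e^{-Cn^\kappa}$ for all large $n$.*

**Proof.** We have $\tilde w_t=\chi(\theta_t)\hat p_tw_*(x_t)$, where $\chi=(\sum_jp_je^{\theta_j^*})^{-1}$. The function $\chi$ is Lipschitz, and it is bounded above and away from zero.

(i) Apply (8) to $U_\theta=\chi(\theta)u_\theta$, with $\phi=w_*\bar h$. It shows that $\sum_{t\le n}\tilde w_t\bar h(x_t)$ is a martingale with bounded increments plus a term $O(n^{1-\alpha})$.

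For the denominator, (11) and $V_n\ge0$ give, on every path and for every $k\le n$,
$$\underline\pi\,\Gamma_n-V_0\le\sum_{t\le n}\gamma_t\hat p_t\le\Gamma_k+\gamma_k\sum_{t\le n}\hat p_t.$$
Take $k=\eta n$ with $\eta^{1-\alpha}<\underline\pi/2$. Then $\sum_{t\le n}\tilde w_t\ge cn$ on every path, for all large $n$. Azuma's inequality proves the claim for these $n$, and enlarging $C$ covers the others.

(ii) Take $s=n^\kappa$ with $\max\{1/2,(1+t_0\pi_i)/(1+t_0)\}<\kappa<1$. On $H_s$ we have $\sum_{t\le s}\tilde w_tg(x_t)\ge cs$. For $s<t\le n$, (4) gives
$$V_t\ge\Gamma_s-\pi_i\Gamma_n-C\ge t_0(\kappa-\pi_i)\log n-C.$$
By (6) and (9), on $G(s,3\log n)$,
$$\sum_{s<t\le n}\tilde w_t\le C\big(n^{1-t_0(\kappa-\pi_i)}+\sqrt{n\log n}\big)=o(s).$$
The error probability is therefore at least $\frac12\mathbb P(H_s)$. □

We have not determined the exact exponent for (1) when $\alpha=1$ and $t_0\underline\pi\le1$, the constant in Theorem 2.2(ii), or the corresponding results on continuous spaces.

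## 3. An illustrative example

Consider the ten-state example of Liang (2009). It has $\psi=(1,100,2,1,3,3,1,200,2,1)$, subregions $\{8\}$, $\{2\}$, $\{5,6\}$, $\{3,9\}$, $\{1,4,7,10\}$, uniform $\pi$ and $t_0=10$. His proposal matrix was drawn at random, and we use its mean $q\equiv1/10$. Here $t_0\underline\pi=2$ and $a=8$, so Theorem 2.1 applies.

Let $h=\mathbf 1\{x=2\}$, so that $E_fh=100/314$ is the mass of the smaller mode. Only the subregion $E_2=\{2\}$ belongs to $\mathcal I$, and
$$\Lambda_2(\beta)=-\log10+\beta g(2),\qquad B_2\approx2.01\times10^{-5},\qquad \bar w\approx3.48.$$
For a fixed error, (14) and (21) give
$$-\log_{10}\mathbb P(\hat h_n-E_fh>\epsilon)\sim\Big(\frac{9\bar w\,n\epsilon}{B_2\,(214/314-\epsilon)}\Big)^{1/9}.$$
At $\epsilon=0.1$ the right side is about $4.0\,n^{1/9}$. Doubling the exponent of the error probability thus requires a run $512$ times as long, whereas MH requires a run twice as long. The Gaussian form of the tail ends at order $n^{1/34}$ standard errors.

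The right side is also the length of the initial stay at state $2$ that produces the error. For $n=5\times10^5$ it is about $17$ iterations. With this proposal such a stay is very unlikely. If the proposal is replaced by one that holds with probability $0.9$ and otherwise uses $q$, the required length is the same, but a run started at state $2$ makes such a stay with probability about $0.91^{17}\approx0.2$.

These figures evaluate the limiting formula and are not simulations. Liang discarded $10^4$ initial iterations, far more than this stay, so they do not bear on his reported results. With that burn-in, the limit would set in only for very much longer runs. Theorem 2.3(i) gives exponential decay without any burn-in.

## Appendix

$(A_1)$ The gains are positive and non-increasing, $\sum_t\gamma_t=\infty$, and $\sum_t\gamma_t^\zeta<\infty$ for some $\zeta\in(1,2)$. This is the condition of Liang (2009). It holds for (2) when $\alpha>1/2$.

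$(A_2)$ The space $\mathcal X$ is finite and $\psi>0$. There are $m\ge2$ subregions, all nonempty, and $\pi$ is a probability vector with positive entries. The proposal matrix $q$ is irreducible, $q(x,y)>0$ if and only if $q(y,x)>0$, and $q(x,x)>0$ for every $x$.

## References

Agrawal, S., Maguluri, S.T., Zubeldia, M., 2026. Concentration of general stochastic approximation under heavy-tailed Markovian noise. arXiv:2605.20999.

Benaïm, M., Bréhier, C.-E., 2019. Convergence analysis of adaptive biasing potential methods for diffusion processes. Commun. Math. Sci. 17, 81–130.

Benveniste, A., Métivier, M., Priouret, P., 1990. Adaptive Algorithms and Stochastic Approximations. Springer, Berlin.

Budhiraja, A., Waterbury, A., Zoubouloglou, P., 2023. Large deviations for empirical measures of self-interacting Markov chains. arXiv:2304.01384.

Dembo, A., 1996. Moderate deviations for martingales with bounded jumps. Electron. Commun. Probab. 1, 11–17.

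Dembo, A., Zeitouni, O., 1998. Large Deviations Techniques and Applications, 2nd edition. Springer, New York.

Fort, G., Jourdain, B., Kuhn, E., Lelièvre, T., Stoltz, G., 2014. Efficiency of the Wang–Landau algorithm: a simple test case. Appl. Math. Res. Express 2014, 275–311.

Fort, G., Jourdain, B., Kuhn, E., Lelièvre, T., Stoltz, G., 2015. Convergence of the Wang–Landau algorithm. Math. Comp. 84, 2297–2327.

Hult, H., Lindhe, A., Nyquist, P., Wu, G.-J., 2025. A weak convergence approach to large deviations for stochastic approximations. arXiv:2502.02529.

Liang, F., 2009. On the use of stochastic approximation Monte Carlo for Monte Carlo integration. Statist. Probab. Lett. 79, 581–587.

Liang, F., 2010. Trajectory averaging for stochastic approximation MCMC algorithms. Ann. Statist. 38, 2823–2856.

Liang, F., Liu, C., Carroll, R.J., 2007. Stochastic approximation in Monte Carlo computation. J. Amer. Statist. Assoc. 102, 305–320.

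Liu, J.S., Liang, F., Wong, W.H., 2001. A theory for dynamic weighting in Monte Carlo computation. J. Amer. Statist. Assoc. 96, 561–573.

Nagaev, A.V., 1969. Integral limit theorems taking large deviations into account when Cramér's condition does not hold. I. Theory Probab. Appl. 14, 51–64.

Wang, F., Landau, D.P., 2001. Efficient, multiple-range random walk algorithm to calculate the density of states. Phys. Rev. Lett. 86, 2050–2053.

Woodroofe, M., 1972. Normal approximation and large deviations for the Robbins–Monro process. Z. Wahrscheinlichkeitstheorie verw. Gebiete 21, 329–338.
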